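\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\def\P{{\mathbb{P}}}
\def\E{{\mathbb{E}}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{Comparison Models with Ties Induced by Ordinal Ratings:\\ A Classification and a Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ordinal ratings of movies or of language model responses are often reduced to wins, losses and ties, and then analyzed with an extension of the Bradley--Terry or Plackett--Luce model. Such a model can be correctly specified only if some joint distribution of ratings induces it. We determine when this happens for the standard classes, allowing arbitrary dependence and any number of levels. (a) For lists, the stagewise models that are induced by ratings and obey Luce's axiom for outright winners correspond one-to-one to probability measures on $[0,1]$. The scale invariant ones form a single one-parameter family, which has a closed-form likelihood and attains every tie rate. The Davidson--Luce model is induced only when it has no ties. (b) For pairs, Davidson's model with tie parameter $\nu$ is induced for all strengths and any number of items if and only if $\nu\le2$. The ratings come from randomly rounding a race with Mittag-Leffler arrival times. Above the threshold, the largest admissible number of items is finite, and its logarithm is asymptotic to $\pi^2/\sqrt{\nu-2}$ as $\nu\downarrow2$. We also show that for $0<\nu\le2$ Davidson's model is an exact coarsening of a consecutive ratio Markov random field, and that the edges cannot be dropped.
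\end{abstract}

\section{INTRODUCTION}

Much of what is analyzed as comparison data starts out as ratings. A viewer gives stars to several movies, or an annotator scores several responses of a language model, and the analyst keeps only which items were rated better, worse or the same. Ties are frequent on a discrete scale, so the Bradley--Terry (BT) model \citep{bt} and the Plackett--Luce (PL) model \citep{luce,plackett} must be extended. The usual choices are the Bradley--Terry--Davidson (BTD) model \citep{davidson} and the model of \citet{rk} for pairs, and the Davidson--Luce model \citep{firth} for lists. Recent uses of the pairwise models include chatbot leaderboards \citep{ameli} and preference optimization \citep{dpo}.

Without ties, the link between scores and comparisons is classical: BT and PL describe the order of arrival in a race of independent exponential times. The extensions above were instead specified directly for the comparison outcomes. Nothing in their definitions guarantees that a joint distribution of ratings produces them. When none does, the model is misspecified for comparisons derived from ratings, whatever the population of raters.

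\citet{ccb} recently proposed viewing comparison models as coarsenings of a joint ordinal model, the consecutive ratio Markov random field (CR--MRF) of \citet{suggala}. Under independence they obtain Davidson's formula with a tie parameter that varies from pair to pair and is at least $2$. They also obtain a geometric race, which agrees with a Davidson--Luce model when all strengths are equal. This raises two questions. Are the standard tie models themselves coarsenings of ratings? If they are not, what should replace them? We answer both, with no restriction on the joint distribution of the ratings.

\subsection{Related Works}

\citet{yellott} characterized the exponential race through Luce's axiom, for independent scores without ties. The geometric race is due to \citet{baker} and \citet{henderson}. For general random weak orders, \citet{barbera} study the probabilities of best sets, and \citet{fiorini} study the polytope of pairwise probabilities. These works do not decide which of the parametric models above come from ratings. We know of no earlier representation by ratings of the BTD model with a fixed $\nu>0$ and arbitrary strengths.

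Several of our tools are borrowed. For items of equal strength, our list-wise classification reduces to the regenerative composition structures of \citet{gp}, and we use the moment argument of \citet{pitman} for that case. The new step is that Luce's axiom determines the model at all other strengths. The matching construction combines the common shocks of \citet{mo} with the discrete logistic hazards of \citet{cox}. For pairs, randomly shifted grids of random width, and the positive definiteness of their collision probabilities, are used by \citet{rr}. It is known that $1/(2\cosh y+\nu)$, $\nu\ge0$, is positive definite exactly when $\nu\le2$ \citep{bp}. This gives the necessity of our threshold. Sufficiency asks for more, since the ratings must reproduce wins and losses as well as ties.

\subsection{Our Contributions}
\begin{enumerate}
\item In Section~\ref{sec:list} we classify the stagewise models that are induced by ratings and obey Luce's axiom. Scale invariance then singles out a unique one-parameter extension of PL to ties, which we give in closed form.
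\item In Section~\ref{sec:pair} we show that BTD is induced by ratings exactly when $\nu\le2$, and construct the ratings. We also settle the Rao--Kupper model and all models with log-linear tie weights.
\item For $\nu$ just above $2$, we find the number of items at which BTD breaks down, with the sharp constant in the exponent.
\item In Section~\ref{sec:crmrf} we obtain BTD exactly from a CR--MRF with polynomially many levels. Independent ratings already fail for six items.
\end{enumerate}

\section{BACKGROUND ON COMPARISON MODELS WITH TIES}\label{sec:background}

A \emph{list} is a finite set of items with strengths $\gamma_j>0$, which may repeat. We write $v_j=\frac12\log\gamma_j$, and lower ratings are better. The BTD model with tie parameter $\nu\ge0$ is
\begin{equation}\label{eq:btd}
\P(Y_j<Y_k)=\frac{\gamma_j}{\gamma_j+\gamma_k+\nu\sqrt{\gamma_j\gamma_k}},\qquad
\P(Y_j=Y_k)=\frac{\nu\sqrt{\gamma_j\gamma_k}}{\gamma_j+\gamma_k+\nu\sqrt{\gamma_j\gamma_k}}.
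\end{equation}
A \emph{threshold model} has $\P(Y_j<Y_k)=F(v_j-v_k-\eta)$ with $\eta>0$, where $F$ is a centered logistic \citep{rk} or normal \citep{gd} distribution function.

A \emph{choice rule} assigns to every list $A$ a distribution $\P(S\mid A)$ on its nonempty subsets, depending on the items only through their strengths. Its \emph{stagewise model} draws the first tied group $S_1$ from $\P(\cdot\mid A)$, the second from $\P(\cdot\mid A\setminus S_1)$, and so on. The rule obeys \emph{Luce's axiom} if outright winners appear in proportion to their strengths:
\begin{equation}\label{eq:luce}
\P(\{j\}\mid A)/\gamma_j=\P(\{k\}\mid A)/\gamma_k\qquad\text{for all } j,k\in A.
\end{equation}
It is \emph{scale invariant} if it is unchanged when all strengths are multiplied by a constant. The Davidson--Luce model and the geometric race are, respectively,
\begin{equation}\label{eq:dl}
\P(S\mid A)\propto\delta_{|S|}\Big(\prod_{j\in S}\gamma_j\Big)^{1/|S|}
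\qquad\text{and}\qquad
\P(S\mid A)\propto\kappa^{|S|-1}\prod_{j\in S}\gamma_j,
\end{equation}
with $\delta_1=1$ and $\delta_r,\kappa\ge0$. The first was designed to satisfy \eqref{eq:luce} and scale invariance \citep{firth}. The second satisfies \eqref{eq:luce}, but is scale invariant only for $\kappa=0$, where it is PL.

We say that a model is \emph{induced by ratings on a list $I$} if a single random vector $(Y_j)_{j\in I}$ reproduces all of its probabilities on $I$. For a pairwise model these are the win, tie and loss probabilities of every pair. For a stagewise model they are the laws of the weak rankings of all sublists $A\subseteq I$. The model is \emph{induced by ratings} if this holds on every list. We allow real-valued $Y_j$. Replacing $Y_j$ by the number of distinct values below it gives ratings in $\{0,\ldots,|I|-1\}$ with the same comparisons.

\section{LIST-WISE MODELS INDUCED BY RATINGS}\label{sec:list}
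\subsection{The Classification}

For a probability measure $\mu$ on $[0,1]$, and with $0^0=1$, define
\begin{equation}\label{eq:mu}
\lambda_\mu(S\mid A)=\int\frac{u^{|S|-1}(1-u)^{|A|-|S|}\prod_{j\in S}\gamma_j}{\prod_{j\in A}(1-u+u\gamma_j)}\,\mu(du),\qquad
\P_\mu(S\mid A)=\frac{\lambda_\mu(S\mid A)}{\sum_{\varnothing\ne B\subseteq A}\lambda_\mu(B\mid A)}.
\end{equation}
Our first result says that these are the only possibilities. It assumes no regularity in the strengths. All proofs are in Supplementary Section~\ref{sec:proofs}.

\begin{theorem}\label{thm:list}
A stagewise model obeys Luce's axiom \eqref{eq:luce} and is induced by ratings if and only if its choice rule is $\P_\mu$ for a probability measure $\mu$ on $[0,1]$. The measure $\mu$ is unique.
\end{theorem}

A point mass at $0$ gives PL, and a point mass at $u\in(0,1)$ gives the geometric race with $\kappa=u/(1-u)$. A point mass at $1$ ties all items. In general, a rater opens new levels at the points $(t,u)$ of a Poisson process with intensity $dt\,u^{-1}\mu(du)$. Each unrated item joins the new level independently, with odds $\gamma_ju/(1-u)$. An atom of $\mu$ at $0$ adds individual exponential arrivals.

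\begin{remark}
The proof shows that the whole model is determined by the function $\phi(x)=\int x(1-u+ux)^{-1}\mu(du)$. By L\"owner's theorem, these are exactly the positive operator monotone functions on $(0,\infty)$ with $\phi(1)=1$; see \citet{ka}.
\end{remark}

\subsection{The Scale Invariant Extension of PL}

In PL only relative strengths matter. Keeping this property leaves one free parameter. For real $z$ and a list with distinct strengths, let
\[
h_z(A)=\sum_{k\in A}\gamma_k^{z}\prod_{l\in A\setminus\{k\}}\frac{\gamma_k}{\gamma_k-\gamma_l}.
\]
This is a divided difference of $x^{z+|A|-1}$, so it extends continuously to repeated strengths.

\begin{theorem}\label{thm:scale}
A stagewise model obeys Luce's axiom, is scale invariant and is induced by ratings if and only if, for some $\beta\in[0,1]$,
\begin{equation}\label{eq:beta}
\P(S\mid A)=(-1)^{|S|-1}\,\frac{h_{\beta-|S|}(A)}{h_\beta(A)}\prod_{j\in S}\gamma_j .
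\end{equation}
For $0<\beta<1$ this is $\P_\mu$ with $\mu=\mathrm{Beta}(1-\beta,\beta)$. The case $\beta=1$ is PL, and $\beta=0$ ties all items.
\end{theorem}

For distinct strengths, a stage of \eqref{eq:beta} takes $O(|A|^2)$ operations to evaluate, whatever the size of the tie. For a pair,
\[
\P(Y_j<Y_k)=\gamma_j\,\frac{\gamma_j^\beta-\gamma_k^\beta}{\gamma_j^{1+\beta}-\gamma_k^{1+\beta}} .
\]
Two items of equal strength tie with probability $(1-\beta)/(1+\beta)$, so every tie rate is attained. At $\beta=1/2$ the pairwise probabilities are those of BTD with $\nu=1$.

The Davidson--Luce model with ties is not in this family. The next result excludes it even when only the first tied group is modeled.

\begin{proposition}\label{prop:weights}
Let $\P(S\mid A)\propto w(S)$, where $w(S)\ge0$ depends only on the strengths in $S$ and $w(\{j\})=\gamma_j$. Suppose that every list carries ratings whose set of minimizers over each sublist $A$ has law $\P(\cdot\mid A)$. Then $w(S)=\kappa^{|S|-1}\prod_{j\in S}\gamma_j$ for some $\kappa\ge0$. In particular, the Davidson--Luce rule has this property only if $\delta_r=0$ for all $r\ge2$.
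\end{proposition}

\section{PAIRWISE MODELS INDUCED BY RATINGS}\label{sec:pair}

A pairwise model constrains the ratings much less, since their weak ranking need not be stagewise or obey \eqref{eq:luce}. We begin with an obstruction that remains.

\subsection{A Necessary Condition}

Let $K(\gamma,\gamma')$ be the tie probability that a model assigns to two items of strengths $\gamma$ and $\gamma'$.

\begin{proposition}\label{prop:psd}
Suppose that $\sum_{r,s=1}^m c_rc_sK(\gamma_r,\gamma_s)=-\delta<0$ for real $c_r$ with $\sum_r|c_r|=1$. On the list with $n$ items of each of these $m$ strengths, every distribution of ratings satisfies
\[
\max_{j\ne k}\big|\P(Y_j=Y_k)-K(\gamma_j,\gamma_k)\big|\ge\delta-1/n .
\]
For both threshold models, and for BTD with $\nu>2$, such strengths exist in every open subinterval of $(0,\infty)$.
\end{proposition}

These models are therefore not induced by ratings. Their error on such lists cannot be removed by adding levels or dependence.

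\subsection{The Mittag-Leffler Race}

The geometric race rounds exponential arrival times on a fixed grid. To obtain BTD we change the arrival times, and round their logarithms on a grid that varies from rater to rater.

Let $0<\nu<2$ and write $\nu=2\cos(\pi a)$ with $0<a<1/2$. Let $Z$ be positive stable with $\E e^{-sZ}=e^{-s^a}$, so that $Z^{-a}$ has the Mittag-Leffler distribution. Let $R$ have the size-biased version of this distribution, and set
\begin{equation}\label{eq:rho}
\rho(w)=\frac{\Gamma(1-a)}{a\,\Gamma(a)\Gamma(1-2a)}\;e^{-w}\big(1-e^{-w/a}\big)^{-2a},\qquad w>0.
\end{equation}
For $\nu=2$, take $R\sim\mathrm{Gamma}(2,1)$ and $\rho(w)=e^{-w}$. In both cases $\rho$ is a decreasing probability density. Draw independently a width $\Delta$ with density $-w\rho'(w)$, an offset $U\sim\mathrm{Unif}(0,1)$, and copies $R_j$ of $R$. The ratings are
\begin{equation}\label{eq:race}
Y_j=\left\lfloor\frac{\log(R_j/\sqrt{\gamma_j})}{\Delta}+U\right\rfloor .
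\end{equation}

\begin{theorem}\label{thm:btd}
The BTD model is induced by ratings if and only if $\nu\le2$. For $0<\nu\le2$, the ratings \eqref{eq:race} satisfy \eqref{eq:btd} for every pair in every list.
\end{theorem}

Thus BTD comes from ratings exactly when equally strong items tie at most half of the time. The boundary case $\nu=2$ is the draw model implicit in the Elo system \citep{elo}.

\begin{remark}
The laws of $R$, $\Delta$ and $U$ do not involve the strengths. With covariate-dependent strengths $\gamma_j(x)$, \eqref{eq:race} is a joint ordinal regression model whose pairwise comparisons follow the covariate-dependent BTD model exactly.
\end{remark}

\citet{glickman} lets ties depend on the overall strength of a pair. Without order effects, his model gives a win, a loss and a tie the weights $\gamma_j$, $\gamma_k$ and $\nu(\gamma_j\gamma_k)^b$. We can now classify this family.

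\begin{corollary}\label{cor:loglinear}
Let $\nu>0$ and $b\in\mathbb R$. The model with tie weight $\nu(\gamma_j\gamma_k)^b$ is induced by ratings if and only if $b\in\{0,1\}$, or $b=1/2$ and $\nu\le2$.
\end{corollary}

\subsection{The Number of Items Beyond the Threshold}

Let $p^\star(\nu)$ be the supremum of the integers $p$ such that BTD is induced by ratings on every list of $p$ items. By Theorem~\ref{thm:btd}, it is finite exactly when $\nu>2$. For large $\nu$ the model fails at once. With $\nu=8$ and strengths $(256,16,1)$, it gives
\[
\P(Y_1<Y_3)=\tfrac{256}{385}>\tfrac{32}{49}=\P(Y_1<Y_2)+\P(Y_2<Y_3),
\]
which no ratings can satisfy. Near the threshold, failure requires very many items.

\begin{theorem}\label{thm:size}
Write $\nu=2\cosh\tau$. There are absolute constants $c,C,\tau_0>0$ such that, for $0<\tau<\tau_0$,
\[
c\,\tau^{3}e^{\pi^2/\tau}\le p^\star(\nu)\le C\,\tau^{-1}e^{\pi^2/\tau}.
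\]
In particular, $\log p^\star(\nu)\sim\pi^2/\sqrt{\nu-2}$ as $\nu\downarrow2$.
\end{theorem}

The upper bound uses only that a matrix of tie probabilities is positive semidefinite. The lower bound is a construction in three steps. We first find a race whose win probabilities are a moving average of those of BTD. Randomizing the noise density then undoes the averaging, up to an exponentially small error. Finally, weak dependence along a random matching of the items removes this error exactly.

\section{CONNECTIONS WITH THE CR--MRF}\label{sec:crmrf}

The node terms of the CR--MRF span all functions of one rating, up to constants. Its distributions on $\{0,\ldots,M\}^p$ are therefore those of the form
\begin{equation}\label{eq:crmrf}
\P(Y=y)\propto\exp\Big\{\sum_{j=1}^p\psi_j(y_j)+\sum_{j<k}\theta_{jk}\,y_jy_k/M^2\Big\},
\end{equation}
with arbitrary real functions $\psi_j$ and edge parameters $\theta_{jk}$. \citet{ccb} derive comparison models by setting $\theta_{jk}=0$. For BTD with a common $\nu$, the edges turn out to be essential.

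\begin{proposition}\label{prop:crmrf}
(a) Let $0<\nu\le2$. On any list of $p\ge2$ items, BTD is induced by a CR--MRF with $M\le4p^4$, finite parameters, and a common positive edge parameter.

(b) For every $\nu>0$ there is a list of six items on which no independent ratings induce BTD.
\end{proposition}

\section{CONCLUSIONS}

Asking that comparisons come from ratings separates tie models that are often used interchangeably. It rules out the threshold models and the Davidson--Luce model with ties, and admits BTD exactly for $\nu\le2$. Together with Luce's axiom and scale invariance, it leaves \eqref{eq:beta} as the only stagewise extension of PL. These conclusions concern comparisons derived from one score per item and rater, and need not apply to separately played contests. The number of levels is allowed to grow with the list, as it must when strengths are far apart. Approximation with a fixed number of levels, and the empirical performance of \eqref{eq:beta}, are left for future work.

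\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\section*{SUPPLEMENTARY MATERIAL}
\section{Further details of the pairwise models}

\subsection{Transforms of the BTD Probabilities}
With $y=v_j-v_k$, the win and tie probabilities in \eqref{eq:btd} are
\[
G_\nu(y)=\frac1{1+\nu e^{-y}+e^{-2y}},\qquad K_\nu(y)=\nu e^{-y}G_\nu(y).
\]
Note that $G_\nu$ is a distribution function. Write $\nu=2\cos\vartheta$, where $\vartheta=\pi a$ if $\nu<2$ and $\vartheta=i\tau$ if $\nu>2$. The case $\nu=2$ is the limit $\vartheta\to0$.

Substitute $r=e^{-y}$ and expand $1/\{(r+e^{i\vartheta})(r+e^{-i\vartheta})\}$ in partial fractions. Euler's integral $\int_0^\infty r^{s-1}(r+z)^{-1}dr=\pi z^{s-1}/\sin\pi s$ gives
\begin{equation}\label{eq:mellin}
\int e^{-sy}G_\nu(y)\,dy=\frac{\pi\sin\{\vartheta(1-s)\}}{\sin\vartheta\,\sin\pi s}
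\end{equation}
for $0<\operatorname{Re}s<1$, and hence for $0<\operatorname{Re}s<2$ by analytic continuation. Multiplying by $s$, integrating by parts and letting $s\to-it$, we find that $G_\nu$ has characteristic function
\begin{equation}\label{eq:cf}
\chi_\nu(t)=\frac{\pi t}{\sinh\pi t}\,\frac{\sin\{\vartheta(1+it)\}}{\sin\vartheta},
\qquad \chi_2(t)=\frac{\pi t}{\sinh\pi t}\,(1+it).
\end{equation}
Write $\widehat g(t)=\int e^{ity}g(y)\,dy$. For $\nu=2\cosh\tau$, taking $s=1-it$ in \eqref{eq:mellin} gives
\begin{equation}\label{eq:khat}
\widehat K_\nu(t)=2\pi\coth\tau\;\frac{\sin\tau t}{\sinh\pi t}.
\end{equation}

\subsection{Rounding on a Random Grid}
Let $W$ have a nonincreasing, right-continuous density $\rho$ on $(0,\infty)$. By Fubini's theorem, $w\,\{-d\rho(w)\}$ is a probability measure; this is Khintchine's representation of a unimodal law. Let $\Delta$ have this law and let $U$ be an independent uniform variable on $(0,1)$. For real $x<x'$,
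\[
\P\big(\lfloor x/\Delta+U\rfloor<\lfloor x'/\Delta+U\rfloor\big)
=\E\min\Big\{1,\frac{x'-x}{\Delta}\Big\}
=\int\min\{w,x'-x\}\{-d\rho(w)\}=\int_0^{x'-x}\rho(w)\,dw .
\]
For $x\ge x'$ the probability is zero. Thus, for any noise vector $(\epsilon_j)$ independent of $(\Delta,U,W)$, the ratings $Y_j=\lfloor(\epsilon_j-v_j)/\Delta+U\rfloor$ satisfy
\begin{equation}\label{eq:round}
\P(Y_j<Y_k)=\P(\epsilon_j-\epsilon_k+W<v_j-v_k).
\end{equation}

\section{Proofs}\label{sec:proofs}
We write $A+k$ for $A\cup\{k\}$ when $k\notin A$, and $A-k$ for $A\setminus\{k\}$.

\subsection{Proof of Theorem~\ref{thm:list}}
\textbf{a) Every $\P_\mu$ has the stated properties.} Directly from \eqref{eq:mu},
\begin{equation}\label{eq:add}
\lambda_\mu(S\mid A)=\lambda_\mu(S\mid A+k)+\lambda_\mu(S+k\mid A+k).
\end{equation}
Hence, for $A\subseteq I$, $\lambda_\mu(S\mid A)$ is the sum of $\lambda_\mu(B\mid I)$ over all $B\subseteq I$ with $B\cap A=S$. Since $\lambda_\mu(\{j\}\mid\{j\})>0$, the rule $\P_\mu$ is well defined. It clearly satisfies \eqref{eq:luce}.

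Give each nonempty $B\subseteq I$ an independent Poisson clock of rate $\lambda_\mu(B\mid I)$. Let $Y_j$ be the first time at which the clock of a set containing $j$ rings. For a sublist $A$, the clocks with $B\cap A=S$ merge into one clock of rate $\lambda_\mu(S\mid A)$. The first tied group of $A$ therefore has law $\P_\mu(\cdot\mid A)$. After that ring the clocks start afresh, and the same argument applies to the remaining items of $A$. So $Y$ induces the stagewise model on every sublist.

\medskip\noindent\textbf{b) There are no other models.} Consider a stagewise model that is induced by ratings and satisfies \eqref{eq:luce}.

\emph{Step 1: a set function that determines the model.} Let $T$ be the first tied group of a list $I$, and put $q_I(A)=\P(T\cap A\ne\varnothing)$ for $A\subseteq I$. Because the model is induced by ratings, restricting its ranking of any list to a sublist $A$ gives its ranking of $A$. Given $T$ with $T\cap A=\varnothing$, the rest of the ranking follows the model on $I\setminus T\supseteq A$. Hence
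\[
\P(S\mid A)=\P(T\cap A=S)+\{1-q_I(A)\}\P(S\mid A),
\]
that is,
\begin{equation}\label{eq:trace}
\P(T\cap A=S)=q_I(A)\,\P(S\mid A),\qquad\varnothing\ne S\subseteq A.
\end{equation}
Summing over the sets $S$ that meet $B$ gives the chain rule $q_I(B)=q_I(A)q_A(B)$ for $B\subseteq A\subseteq I$. If $|I|\ge2$, then \eqref{eq:luce} implies $q_I(I-k)=1-\P(\{k\}\mid I)>0$. By the chain rule, $q_I(A)>0$ for all nonempty $A$.

Let $o$ be an item of strength one, and define $\Phi(A)=q_I(A)/q_I(\{o\})$ for any list $I\supseteq A\cup\{o\}$. By the chain rule this does not depend on $I$, and by symmetry it does not depend on $o$. Thus $\Phi(A)$ is a function of the strengths in $A$. It is subadditive, and the first tied group of $A$ is contained in $S$ with probability $1-\Phi(A\setminus S)/\Phi(A)$. By M\"obius inversion, $\Phi$ determines the choice rule.

\emph{Step 2: Luce's axiom.} We have $\Phi(A)\P(\{j\}\mid A)=\Phi(A)-\Phi(A-j)$. So \eqref{eq:luce} reads
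\begin{equation}\label{eq:rec}
(\gamma_j-\gamma_k)\Phi(A)=\gamma_j\Phi(A-k)-\gamma_k\Phi(A-j).
\end{equation}
Let $\Phi_n(x)$ be the value of $\Phi$ on $n$ items of strength $x$, and put $\phi=\Phi_1$. Let $F_n$ be its value on these $n$ items together with one item of strength $y$. Then \eqref{eq:rec} gives
\[
F_{n-1}=\frac xy\,\Phi_n(x)+\Big(1-\frac xy\Big)F_n,\qquad F_0=\phi(y).
\]
Subadditivity gives $F_n\le\phi(y)+n\phi(x)$ and $\Phi_n(x)\le n\phi(x)$. Iterating, we obtain
\begin{equation}\label{eq:series}
\phi(y)=\frac xy\sum_{n\ge1}\Big(1-\frac xy\Big)^{n-1}\Phi_n(x)\qquad\text{for } y>x/2 .
\end{equation}
As $x$ is arbitrary, $\phi$ is real analytic on $(0,\infty)$. By uniqueness of power series coefficients, $\phi$ determines every $\Phi_n(x)$. On lists whose strengths are not all equal, \eqref{eq:rec} then determines $\Phi$ by induction on the size. Hence $\phi$ determines the model.

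Taking $x=1$ in \eqref{eq:series} and using analyticity, we see that $\phi$ is in turn determined by the numbers $\Phi_n(1)$. So the model is determined by its choice rule on lists of items of strength one.

\emph{Step 3: items of strength one.} On such lists put $m_{s,r}=\Phi(A)\P(S\mid A)$, where $|S|=s+1$ and $|A\setminus S|=r$. Then $m_{0,0}=1$ and $m_{s,r}\ge0$. Equation \eqref{eq:trace} with $I=A+k$ gives $m_{s,r}=m_{s+1,r}+m_{s,r+1}$. By Hausdorff's moment theorem \citep[Section~VII.3]{feller}, there is a unique probability measure $\mu$ on $[0,1]$ with
\[
m_{s,r}=\int u^s(1-u)^r\mu(du).
\]
The given rule thus agrees with $\P_\mu$ on lists of items of strength one. By a), Step 2 applies to both rules, so they agree on all lists.

Finally, for the rule $\P_\mu$ itself, \eqref{eq:add} gives $\Phi(A)=\sum_S\lambda_\mu(S\mid A)$. Its array $m_{s,r}$ is therefore the moment array of $\mu$, which proves uniqueness. Also
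\begin{equation}\label{eq:phi}
\phi(x)=\int\frac{x}{1-u+ux}\,\mu(du).
\end{equation}
\qed

\subsection{Proof of Theorem~\ref{thm:scale}}
Suppose that $\P_\mu$ is scale invariant. The ratio $\phi(x)/\phi(y)$ is a ratio of two probabilities for a list with strengths $x$ and $y$. Hence $\phi(cx)/\phi(c)=\phi(x)$ for all $c,x>0$. By continuity, $\phi(x)=x^\beta$. By \eqref{eq:phi}, $\phi(x)$ is nondecreasing and $\phi(x)/x$ is nonincreasing, so $\beta\in[0,1]$. Since $\phi$ determines the model, there is at most one model for each $\beta$.

For $0<\beta<1$ and $\mu=\mathrm{Beta}(1-\beta,\beta)$, the substitution $t=u/(1-u)$ gives
\[
\lambda_\mu(S\mid A)=\frac{\sin\pi\beta}{\pi}\int_0^\infty\frac{\prod_{j\in S}t\gamma_j}{\prod_{j\in A}(1+t\gamma_j)}\,\frac{dt}{t^{1+\beta}} .
\]
This is homogeneous of degree $\beta$ in the strengths. So $\P_\mu$ is scale invariant and has $\phi(x)=x^\beta$.

For distinct strengths put $c_k=\prod_{l\in A-k}\gamma_k/(\gamma_k-\gamma_l)$. For $1\le s\le|A|$, partial fractions give
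\[
\frac{t^s}{\prod_{j\in A}(1+t\gamma_j)}=(-1)^{s-1}\sum_{k\in A}\frac{c_k}{\gamma_k^{s}}\,\frac{t\gamma_k}{1+t\gamma_k},
\qquad
1-\frac1{\prod_{j\in A}(1+t\gamma_j)}=\sum_{k\in A}c_k\frac{t\gamma_k}{1+t\gamma_k}.
\]
Integrating these identities yields
\[
\lambda_\mu(S\mid A)=(-1)^{|S|-1}h_{\beta-|S|}(A)\prod_{j\in S}\gamma_j,\qquad
\sum_{S}\lambda_\mu(S\mid A)=h_\beta(A).
\]
This is \eqref{eq:beta}, and repeated strengths follow by continuity. As $\beta\to1$ or $\beta\to0$, $\mu$ converges weakly to the point mass at $0$ or $1$, respectively. The integrand in \eqref{eq:mu} is continuous in $u$, so the two endpoint cases follow. \qed

\subsection{Proof of Proposition~\ref{prop:weights}}
Let $Z(A)=\sum_{\varnothing\ne S\subseteq A}w(S)$. If the set of minimizers over $A+k$ is $S$ or $S+k$, where $\varnothing\ne S\subseteq A$, then the set of minimizers over $A$ is $S$. Hence
\[
\frac{w(S)+w(S+k)}{Z(A+k)}\le\frac{w(S)}{Z(A)}.
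\]
Put $r=Z(A+k)/Z(A)-1$. The numbers $rw(S)-w(S+k)$ are then nonnegative, and their sum over $\varnothing\ne S\subseteq A$ is $\gamma_k$.

Fix $S$. Let $A$ consist of $n$ disjoint copies of $S$ and $n$ further items of strength one, and write $r=r_n$. Each copy contributes the same amount to the sum, so
\[
0\le r_nw(S)-w(S+k)\le\gamma_k/n .
\]
The same bound holds with $S$ replaced by a single item $o$ of strength one. Therefore $r_n\to w(\{o,k\})=:b(\gamma_k)$, and $w(S+k)=b(\gamma_k)w(S)$. Taking $S=\{j\}$ gives $\gamma_jb(\gamma_k)=\gamma_kb(\gamma_j)$. So $b(\gamma)=\kappa\gamma$, and the formula for $w$ follows by induction.

For Davidson--Luce weights, $\delta_2\sqrt{\gamma_j\gamma_k}=\kappa\gamma_j\gamma_k$ must hold for all strengths. This forces $\kappa=0$, so every tie has weight zero. \qed

\subsection{Proof of Proposition~\ref{prop:psd}}
For any ratings, the matrix $Q_{jk}=\P(Y_j=Y_k)$ is positive semidefinite, because
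\begin{equation}\label{eq:psd}
\sum_{j,k}z_j\bar z_kQ_{jk}=\E\sum_{y}\Big|\sum_{j:\,Y_j=y}z_j\Big|^2\ge0 .
\end{equation}
Take $z_j=c_r/n$ for the items of the $r$th strength. Then $\sum_j|z_j|=1$ and $\sum_jz_j^2\le1/n$. Separating the diagonal terms gives
\[
0\le-\delta+1/n+\max_{j\ne k}|Q_{jk}-K(\gamma_j,\gamma_k)|.
\]

In the models named, the tie probability is a function $K(y)$ of $y=v_j-v_k$. For a threshold model, $K(y)=F(y+\eta)-F(y-\eta)$, so $\widehat K(t)=2\widehat{F'}(t)\sin(\eta t)/t$ with $\widehat{F'}>0$. For BTD with $\nu>2$ we have \eqref{eq:khat}. In each case $\widehat K$ decays at least exponentially and is negative on an interval.

Let $J$ be an open interval. The functions $t\mapsto e^{itv}$, $v\in J$, span a dense subspace of $L^2(|\widehat K|\,dt)$. Indeed, if $g$ is orthogonal to all of them, the Fourier transform of $\bar g|\widehat K|$ is analytic in a strip and vanishes on $J$, so $g=0$. Approximating the indicator of $\{\widehat K<0\}$, we obtain $v_r\in J$ and complex $c_r$ with
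\[
\sum_{r,s}c_r\bar c_sK(v_r-v_s)=\frac1{2\pi}\int\Big|\sum_rc_re^{itv_r}\Big|^2\widehat K(t)\,dt<0 .
\]
Either the real or the imaginary part of $(c_r)$ also gives a negative value, and we normalize it. \qed

\subsection{Proof of Theorem~\ref{thm:btd}}
Necessity follows from Proposition~\ref{prop:psd}, and $\nu=0$ is the exponential race. Let $0<\nu\le2$. By \eqref{eq:round} with $\epsilon_j=\log R_j$, it is enough to show that $\log R_1-\log R_2+W$ has characteristic function $\chi_\nu$, where $W$ has density $\rho$. Both win probabilities of each pair are then correct, and hence so is the tie probability.

Suppose first that $\nu<2$. Take expectations in $Z^{-s}=\Gamma(s)^{-1}\int_0^\infty x^{s-1}e^{-xZ}dx$. This gives $\E Z^{-az}=\Gamma(1+z)/\Gamma(1+az)$ for $\operatorname{Re}z>0$. Hence
\[
\E R^{it}=\frac{\Gamma(2+it)\Gamma(1+a)}{\Gamma(1+a+iat)}=\frac{\Gamma(1+it)\Gamma(a)}{\Gamma(a+iat)}.
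\]
The function \eqref{eq:rho} is the density of $W=-a\log B$ with $B\sim\mathrm{Beta}(a,1-2a)$. Therefore
\[
\E e^{itW}=\frac{\Gamma(a-iat)\Gamma(1-a)}{\Gamma(a)\Gamma(1-a-iat)} .
\]
Multiplying and using $\Gamma(z)\Gamma(1-z)=\pi/\sin\pi z$, we get
\[
\E R^{it}\;\E R^{-it}\;\E e^{itW}
=\frac{\Gamma(1+it)\Gamma(1-it)\,\Gamma(a)\Gamma(1-a)}{\Gamma(a+iat)\Gamma(1-a-iat)}
=\frac{\pi t}{\sinh\pi t}\,\frac{\sin\{\pi a(1+it)\}}{\sin\pi a}=\chi_\nu(t).
\]
For $\nu=2$ the product is $\Gamma(2+it)\Gamma(2-it)/(1-it)=\chi_2(t)$. \qed

\subsection{Proof of Corollary~\ref{cor:loglinear}}
The case $b=1/2$ is Theorem~\ref{thm:btd}. For $b=1$, use the geometric race with $\kappa=\nu$. For $b=0$, use the same race with strengths $1/\gamma_j$ and negate the ratings.

Let $b\notin\{0,1/2,1\}$, and take the strengths $tx_r$ with $(x_1,x_2,x_3)=(1,2,4)$. Put $\eta=t^{1-2b}/\nu$, which can be made arbitrarily small. The tie probabilities are
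\[
K_{rs}=1-\eta\,\big(x_r^{1-b}x_s^{-b}+x_r^{-b}x_s^{1-b}\big)+O(\eta^2).
\]
The vectors $(1)_r$, $(x_r^{1-b})_r$ and $(x_r^{-b})_r$ form a Vandermonde matrix with the distinct nodes $1$, $2^{1-b}$ and $2^{-b}$. Choose $c$ whose inner products with them are $0$, $1$ and $1$. Then $c^\top Kc=-2\eta+O(\eta^2)$ is negative for small $\eta$, and Proposition~\ref{prop:psd} applies. \qed

\subsection{Proof of Theorem~\ref{thm:size}}
Throughout, $\tau$ is sufficiently small, and $c,C$ are absolute positive constants that may change from line to line. The final assertion follows from the two bounds, since $\sqrt{\nu-2}=2\sinh(\tau/2)$.

\medskip\noindent\textbf{a) Upper bound.} Suppose that BTD is induced on every list of $p$ items, and put $t_0=\pi/\tau+2$. By \eqref{eq:psd} with $z_j=e^{it_0v_j}$,
\[
p+\sum_{j\ne k}K_\nu(v_j-v_k)e^{it_0(v_j-v_k)}\ge0\qquad\text{for all }v\in\mathbb R^p.
\]
Average this over independent $v_j\sim\mathrm N(0,\tau^{-2})$. By Fourier inversion, $1+(p-1)J\ge0$, where
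\[
J=\frac1{2\pi}\int\widehat K_\nu(t)\,e^{-(t-t_0)^2/\tau^2}dt .
\]
For $|t-t_0|\le1$ we have $\sin\tau t\le-2\tau/\pi$, so \eqref{eq:khat} gives $\widehat K_\nu(t)\le-ce^{-\pi^2/\tau}$. For all $t$ we have $|\widehat K_\nu(t)|\le Ct/\sinh\pi t$. Hence
\[
J\le-c\tau e^{-\pi^2/\tau}+Ce^{-1/\tau^2}\le-\tfrac c2\,\tau e^{-\pi^2/\tau},
\]
and so $p\le C\tau^{-1}e^{\pi^2/\tau}$.

\medskip\noindent\textbf{b) Lower bound.} We construct a dependent noise vector for use in \eqref{eq:round}.

\emph{Step 1: a race for the moving average of $G_\nu$.} Let $\xi$, $\zeta$ and $W$ be independent, with respective densities
\[
f_0(x)=\frac{3e^{2x}}{(1+e^{2x})^{5/2}},\qquad
\frac{e^x\,\mathbf 1(|x|\le\tau)}{2\sinh\tau},\qquad
\rho(w)=\frac{1-e^{-2\tau}}{2\tau}\,e^{-2\tau\lfloor w/(2\tau)\rfloor}\quad(w>0).
\]
Their characteristic functions are
\[
\frac{\Gamma(1+it/2)\Gamma(3/2-it/2)}{\Gamma(3/2)},\qquad
\frac{\sinh\{\tau(1+it)\}}{(1+it)\sinh\tau},\qquad
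\frac{\sin\tau t}{\tau t}\,\frac{\sinh\tau}{\sinh\{\tau(1-it)\}} .
\]
The first has squared modulus $(1+t^2)\pi t/\sinh\pi t$. Let $f$ be the density of $\xi+\zeta$. By \eqref{eq:cf},
\begin{equation}\label{eq:avg}
|\widehat f(t)|^2\,\widehat\rho(t)=\chi_\nu(t)\,\frac{\sin\tau t}{\tau t},\qquad \chi_\nu(t)=\chi_2(t)\,\E e^{it\zeta}.
\end{equation}
For an integrable function $r$ on $\mathbb R^2$, define
\[
\mathcal W[r](y)=\iint r(x,x')\,\P(W<y-x+x')\,dx\,dx'.
\]
The density $\rho$ is nonincreasing. So by \eqref{eq:round}, if $(\epsilon_j,\epsilon_k)$ has density $r$, then $\P(Y_j<Y_k)=\mathcal W[r](v_j-v_k)$. The first identity in \eqref{eq:avg} says that
\[
\mathcal W[f\otimes f](y)=H(y):=\frac1{2\tau}\int_{-\tau}^{\tau}G_\nu(y+x)\,dx .
\]

\emph{Step 2: derivative bounds.} Let $g(y)=G_2'(y)=2e^{2y}(1+e^y)^{-3}$. For real $x$, an integer $n\ge1$ and complex $z$ with $|z|\le\pi n/(n+1)$,
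\[
|1+e^{x+z}|\ge(1+e^{x+\operatorname{Re}z})\cos(\operatorname{Im}z/2)\ge\frac{e^{-\pi}(1+e^x)}{n+1}.
\]
Apply Cauchy's estimate to $g$ on a circle of radius $\pi n/(n+1)$, and to $f_0$ on a circle of half this radius. The bound for $f_0$ passes to $f$ by convolution. We obtain, on the whole real line and for all $n\ge1$,
\begin{equation}\label{eq:deriv}
|g^{(n)}|\le Cn^3\,n!\,\pi^{-n}g,\qquad |f^{(n)}|\le Cn^3\,n!\,(2/\pi)^nf .
\end{equation}
In particular, $\int f^{(n)}=0$ for $n\ge1$. Differentiating $\mathcal W[f(\cdot+s)\otimes f(\cdot+s')](y)=H(y+s-s')$ in $s$ and $s'$ gives
\begin{equation}\label{eq:W}
\mathcal W[f^{(m)}\otimes f^{(n)}]=(-1)^nH^{(m+n)} .
\end{equation}
By the second identity in \eqref{eq:avg}, $G_\nu$ is a mixture of translates of $G_2$ by at most $\tau$. So $H$ is a mixture of translates of $G_2$ by at most $2\tau$. Since $|g'/g|\le2$, such translations change $g$ by a bounded factor.

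\emph{Step 3: undoing the average.} Let $N=\lfloor\pi^2/(2\tau)\rfloor$. Put $d_0=1$ and $d_n=2\sum_{k\ge1}(-1)^{k-1}k^{-2n}$ for $n\ge1$, so that $0<d_n<2$. For independent uniform signs $\omega_1,\ldots,\omega_N$, define
\[
f_\omega=f+\sum_{n=1}^N\omega_n\sqrt{d_n}\,(\tau/\pi)^nf^{(n)} .
\]
By \eqref{eq:deriv} and $2\tau/\pi^2\le1/N$,
\[
\frac{|f_\omega-f|}{f}\le C\sum_{n=1}^N\frac{n^3\,n!}{N^n}\le\frac CN\sum_{n\ge1}\frac{n^4\,n!}{n^n}\le\frac12 .
\]
Thus $f_\omega$ is a probability density with $f_\omega\ge f/2$. By \eqref{eq:W},
\[
\widetilde G:=\mathcal W[\E(f_\omega\otimes f_\omega)]=\sum_{n=0}^N(-1)^nd_n(\tau/\pi)^{2n}H^{(2n)} .
\]
This is the Euler--Maclaurin expansion of $G_\nu$, and we now bound its remainder. Fix $y$, and put
\[
c_{k,n}=\frac1{2\tau}\int_{-\tau}^\tau G_\nu^{(2n)}(y+x)\cos(\pi kx/\tau)\,dx .
\]
Then $c_{0,n}=H^{(2n)}(y)$, and the Fourier series on $[-\tau,\tau]$ gives $G_\nu(y)=c_{0,0}+2\sum_{k\ge1}c_{k,0}$. For $k\ge1$, two integrations by parts give
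\[
c_{k,n}=\Big(\frac{\tau}{\pi k}\Big)^2\big\{(-1)^kc_{0,n+1}-c_{k,n+1}\big\}.
\]
Iterating $N$ times and summing over $k$, we get
\[
G_\nu(y)-\widetilde G(y)=2(-1)^N\sum_{k\ge1}\Big(\frac\tau{\pi k}\Big)^{2N}c_{k,N}.
\]
By Step 2,
\[
|c_{k,N}|\le\sup_{|x|\le2\tau}|g^{(2N-1)}(y+x)|\le CN^2(2N)!\,\pi^{-2N}g(y).
\]
Since $\tau/\pi^2\le1/(2N)$, Stirling's formula yields, for all $y$,
\begin{equation}\label{eq:err}
|G_\nu(y)-\widetilde G(y)|\le CN^2\frac{(2N)!}{(2N)^{2N}}\,g(y)\le C\varepsilon\,g(y),
\qquad\varepsilon:=\tau^{-3}e^{-\pi^2/\tau}.
\end{equation}

\emph{Step 4: correcting one pair.} Fix $j<k$ and let $y=v_j-v_k$. Consider adding
\[
r_{jk}=-\alpha_1\,f'\otimes f'+\alpha_2\,f'\otimes f''
\]
to the density $\E(f_\omega\otimes f_\omega)$ of $(\epsilon_j,\epsilon_k)$. By \eqref{eq:W}, both win probabilities of the pair become exact if
\begin{align*}
\alpha_1H''(y)+\alpha_2H'''(y)&=G_\nu(y)-\widetilde G(y),\\
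\alpha_1H''(-y)-\alpha_2H'''(-y)&=G_\nu(-y)-\widetilde G(-y).
\end{align*}
Divide these equations by $g(y)$ and $g(-y)$, respectively. By \eqref{eq:err}, the right sides become $O(\varepsilon)$. By Step 2, $H''=g'+O(\tau)g$ and $H'''=g''+O(\tau)g$ uniformly on the line. With $s=\frac12\tanh(y/2)$, direct differentiation gives $g'/g=\frac12-3s$ and $g''/g=12s^2-3s-\frac12$. The coefficient matrix is therefore
\[
\begin{pmatrix}\frac12-3s&12s^2-3s-\frac12\\[3pt]\frac12+3s&-12s^2-3s+\frac12\end{pmatrix}+O(\tau).
\]
The displayed matrix has bounded entries and determinant $\frac12+6s^2\ge\frac12$. So the system has a solution with $|\alpha_1|+|\alpha_2|\le C\varepsilon$, uniformly in $y$. By \eqref{eq:deriv}, $|r_{jk}|\le C_0\varepsilon\,f\otimes f$ for an absolute constant $C_0$. Also, $r_{jk}$ integrates to zero in each variable.

\emph{Step 5: correcting all pairs.} Let $p\le1/(4C_0\varepsilon)$. Since $f_\omega\otimes f_\omega\ge\frac14f\otimes f$, the function $f_\omega\otimes f_\omega+p\,r_{jk}$ is a probability density, and both of its marginals are $f_\omega$.

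Draw $\omega$, and independently draw $l$ uniformly from $\{1,\ldots,p\}$. The pairs $j<k$ with $j+k\equiv l\pmod p$ form a matching. Given $(\omega,l)$, let each matched pair $(\epsilon_j,\epsilon_k)$ have the density above and each unmatched $\epsilon_j$ have density $f_\omega$, with all these blocks independent. Any given pair is matched with probability $1/p$. Otherwise its conditional density is $f_\omega\otimes f_\omega$. Its unconditional density is thus $\E(f_\omega\otimes f_\omega)+r_{jk}$. By Step 4, the ratings in \eqref{eq:round} satisfy \eqref{eq:btd} for every pair. The strengths were arbitrary, so $p^\star(\nu)\ge\lfloor1/(4C_0\varepsilon)\rfloor$. \qed

\subsection{Proof of Proposition~\ref{prop:crmrf}}
\textbf{a) Construction of the CR--MRF.} Let $c(y)=(\mathbf 1\{y_j<y_k\})_{j\ne k}$, and let $\mathcal P$ be the convex hull of its values. Its dimension $d$ is at most $p(p-1)$. The variable $R$ has a positive density on $(0,\infty)$, so \eqref{eq:race} gives every weak ranking positive probability. The vector $x^\star$ of BTD win probabilities therefore lies in the relative interior of $\mathcal P$.

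Steinitz's theorem states that an interior point of the convex hull of a set in $\mathbb R^d$ is interior to the convex hull of at most $2d$ of its points. So there are $y^{(1)},\ldots,y^{(D)}\in\{0,\ldots,p-1\}^p$, with $D\le2p(p-1)$, such that the convex hull of the $c(y^{(s)})$ contains a neighborhood of $x^\star$ in the affine hull of $\mathcal P$. Then $x^\star$ is a strictly positive convex combination of these vectors, and they affinely span that hull. On a small closed ball $\mathcal B$ about $x^\star$ in the affine hull, we can thus choose affine weights $\pi_s(x)>0$ with
\[
\sum_s\pi_s(x)=1,\qquad\sum_s\pi_s(x)\,c(y^{(s)})=x.
\]

Put $z^{(s)}=y^{(s)}+2p^2(s-1)\mathbf 1$ and $M=2p^2D\le4p^4$. Let $V(y)=\sum_{j<k}(y_j-y_k)^2$. Define $e(z^{(s)}_1)=V(z^{(s)})$, which is less than $p^4$, and let $e=0$ at all other levels. Set
\[
\Psi(y)=V(y)-e(y_1)+p^4\sum_{j=1}^p\mathbf 1\big\{y_j\notin\{z_j^{(1)},\ldots,z_j^{(D)}\}\big\}.
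\]
This vanishes at each $z^{(s)}$. At any other $y$, either some indicator equals one, or two coordinates come from different $z^{(s)}$ and $V(y)>p^4$. In both cases $\Psi(y)>0$.

Let $w_x(z_1^{(s)})=\pi_s(x)$, and let $w_x=1$ at all other levels. The distribution proportional to $w_x(y_1)e^{-t\Psi(y)}$ has the form \eqref{eq:crmrf}, with every $\theta_{jk}=2tM^2$. Let $F_t(x)$ be the mean of $c(Y)$ under it. The map $F_t$ is continuous, and $F_t(x)\to x$ uniformly on $\mathcal B$ as $t\to\infty$. For large $t$, the map $x\mapsto x^\star+x-F_t(x)$ therefore sends $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point, at which $F_t(x)=x^\star$.

\medskip\noindent\textbf{b) Independence fails.} Take $\gamma_j=q^j$ for $j=0,\ldots,5$, where $q+\nu\sqrt q<1/4$. Suppose that independent $Y_j$ satisfy \eqref{eq:btd}, and let $m_j$ be a median of $Y_j$. If $m_j\ge m_{j+1}$, then $\P(Y_j\ge Y_{j+1})\ge1/4$, whereas \eqref{eq:btd} bounds this probability by $q+\nu\sqrt q$. So $m_0<\cdots<m_5$. Put $m_{-1}=-\infty$ and $m_6=\infty$.

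For $j<k$, \eqref{eq:btd} gives $\P(Y_j>Y_k)\le q^{k-j}$. By independence, for $-1\le j\le6$,
\[
\P(Y_0>m_j)\le2q^j,\qquad\P(Y_5<m_j)\le2q^{5-j}.
\]
The first bound is trivial when $j\le0$ or $j=6$, and the second when $j\ge5$ or $j=-1$. The six intervals $(m_{j-1},m_{j+1})$, $0\le j\le5$, cover the line. Hence
\[
\P(Y_0=Y_5)\le\sum_{j=0}^5\P(Y_0>m_{j-1})\,\P(Y_5<m_{j+1})\le24q^3 .
\]
But \eqref{eq:btd} gives $\P(Y_0=Y_5)\ge\nu q^{5/2}/(2+\nu)$. This is a contradiction for small $q$. \qed

\end{document}
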